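# Stochastic PDMM Converges Almost Surely without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the primal-dual method of multipliers (PDMM) for minimising a separable convex cost over a graph, subject to linear equality, inequality or cone constraints. Heusdens and Zhang proved almost sure convergence of its stochastic version under two assumptions: the cost is uniformly convex, and the underlying Peaceman–Rachford operator has a fixed point. The second assumption requires Lagrange multipliers to exist. We show that feasibility of the constraints can take its place. The primal iterates converge almost surely and in mean square, for every step size and without averaging, under a mild integrability condition on the modulus of convexity. Strongly convex costs and all moduli of power type satisfy this condition. For an arbitrary modulus, we prove mean square convergence for linear constraints under asynchronous updates or transmission losses. The main step is to show that the random auxiliary variables follow a deterministic path, even when that path escapes to infinity.

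## I. Introduction

Many estimation and learning tasks in sensor and computer networks are convex programs in which each node holds one term of the cost and neighbouring nodes are coupled by constraints. An algorithm for such a task should use only local communication, and it should tolerate unsynchronised nodes and lost messages. PDMM [2] is such an algorithm. It can be derived by applying Peaceman–Rachford splitting to a lifted dual problem [3], and a stochastic version models both asynchronous operation and transmission losses [4].

Heusdens and Zhang [1] extended PDMM to linear inequality constraints. Let $f$ be the cost and $T$ the splitting operator. Their Propositions 1 and 2 state that the primal iterates converge, almost surely in the stochastic case, if $\partial f$ is uniformly monotone and ${\rm fix}(T)\neq\emptyset$.

A fixed point of $T$ provides a Lagrange multiplier, and a solvable problem need not have one. Multipliers can fail to exist when local constraint sets only touch, or when the constraints force a variable with an entropy cost to vanish. Whether this happens depends on the whole network, so an individual node cannot in general check it. The proof in [1] uses the distance to a fixed point as a supermartingale and does not apply to such problems.

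### A. Related work

Convergence of stochastic PDMM for strongly convex differentiable costs was shown in [4], and cone constraints were introduced in [5]. The general theory of random coordinate iterations [6], [7] assumes a fixed point, and its application to lossy networks in [8] builds on that theory.

More is known for deterministic methods. Under strong duality alone, Ryu, Liu and Yin [9] identify the running mean and the lower limit of the Douglas–Rachford objective values. Bauschke and Moursi [10] prove convergence of the Douglas–Rachford primal iterates for inconsistent problems, and Moursi and Saurette [11] do so for Peaceman–Rachford splitting under uniform monotonicity. Both assume that the minimal displacement of $T$ is attained. For the feasible problems considered here that displacement is zero, so their assumption is again ${\rm fix}(T)\ne\emptyset$. Augmented Lagrangian methods without multipliers are analysed in [12].

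The closest stochastic result that we know is due to Luke and Malitsky [13]. It concerns a different primal-dual method, and in the absence of multipliers its conclusion is about weighted averages of the iterates.

### B. Main contribution

Let $\partial f$ be uniformly monotone with modulus $\phi$, and assume only that the problem is feasible. We prove two results.

1. Suppose that
$$\int_0^1 t^{-1/3}\log^+\frac1{\phi(t)}\,dt<\infty. \tag{1}$$
Then stochastic PDMM converges almost surely and in mean square (Proposition 1). This holds for every update scheme allowed in [1], and for general cone constraints. Condition (1) is satisfied by $\phi(t)=\sigma t^p$ for all $\sigma,p>0$, and even by $\phi(t)=\exp(-t^{-1/2})$.
2. For linear equality and inequality constraints, mean square convergence holds for every modulus, provided that on each edge one direction is sometimes updated without the other (Proposition 2).

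We do not know whether (1) can be dropped from the almost sure statement.

To prove the first result, we replace the missing fixed point by a deterministic proximal point sequence. Comparison with a deterministic trajectory is a familiar device in stochastic approximation; see [14] for a recent use. Here $T$ is not averaged, and the comparison leaves a first-order error with no negative term to absorb it. We control this error by running the reference sequence on a binomial clock and showing that its mean velocity then has finite total variation.

### C. Organisation of the paper

Section II collects preliminaries and Section III states the problem. Section IV derives the inequalities satisfied by the splitting operator, and Section V analyses the reference sequence. Section VI contains the two convergence results. Section VII gives examples and Section VIII concludes.

## II. Background

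### A. Notation

All spaces are finite-dimensional. For positive definite $H$ we write $\|z\|_H^2=z^THz$, and for a random vector $\|Y\|_{L^2}^2=\mathbb E\|Y\|^2$. The polar of a cone $M$ is $M^\circ$, the projection onto $M$ is $\Pi_M$, and $\log^+t=\max(\log t,0)$.

We write $a\lesssim b$ if $a\le\kappa b$ for a constant $\kappa$. Such constants may depend on the problem, the step size, the update probabilities and the initial point, but not on any running index.

### B. Uniformly monotone subdifferentials

Let $f$ be closed, proper and convex. Its subdifferential is *uniformly monotone with modulus* $\phi$ if $\phi:\mathbb R_+\to\mathbb R_+$ is nondecreasing, vanishes only at $0$, and
$$(p-p')^T(x-x')\ge\phi(\|x-x'\|)\qquad\text{for all }p\in\partial f(x),\ p'\in\partial f(x').$$
The following growth property is classical [15]. We prove it in the form that we need.

**Lemma 1.** *Let $\partial f$ be uniformly monotone. For every $\eta>0$ there is $L_\eta>0$ such that, for all $p\in\partial f(x)$ and $x'\in{\rm dom}f$,*
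$$\|x'-x\|^2\le\eta+L_\eta\big(f(x')-f(x)-p^T(x'-x)\big).$$

*Proof.* Let $D$ be the expression in parentheses, and suppose first that $x'\ne x$ lies in the relative interior of ${\rm dom}f$. Fix $\delta>0$ and put $t=\|x'-x\|$, $e=(x'-x)/t$ and $J=\lfloor t/\delta\rfloor$. The points $x+i\delta e$, $1\le i\le J$, lie in the relative interior and have subgradients $p_i$. With $p_0=p$, uniform monotonicity gives $(p_{i+1}-p_i)^Te\ge\phi(\delta)/\delta$.

Adding the subgradient inequalities along the segment gives $D\ge\phi(\delta)J(J-1)/2$. Hence $t\le2\delta+\delta\sqrt{2D/\phi(\delta)}$, and the claim follows with $8\delta^2=\eta$. It extends to all $x'\in{\rm dom}f$ by continuity of $f$ along segments [16, Theorem 7.5]. ∎

In particular, $f$ grows at least quadratically and is bounded below.

## III. Problem Setting

On an undirected graph $(\mathcal V,\mathcal E)$, consider the problem
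$$\begin{array}{ll}\text{minimise}& f(x)=\sum_{i\in\mathcal V}f_i(x_i)\\[1mm] \text{subject to}& A_{ij}x_i+A_{ji}x_j-b_{ij}\in K_{ij},\quad(i,j)\in\mathcal E,\end{array}\tag{2}$$
where the $f_i$ are closed, proper and convex and the $K_{ij}$ are closed convex cones. The constraints are called *linear* if each $K_{ij}$ is a product of copies of $\{0\}$ and $(-\infty,0]$. This is the setting of [1].

Throughout the paper we make two assumptions:

* $\partial f$ is uniformly monotone with modulus $\phi$;
* some point of ${\rm dom}f$ satisfies the constraints.

By Lemma 1, problem (2) has a solution. We fix one and call it $x^*$; Lemma 3 will imply that it is unique.

As in [1], lifted vectors have one block, labelled $i|j$, for each ordered pair of neighbours. Define
$$(Cx)_{i|j}=A_{ij}x_i,\qquad d_{i|j}=\tfrac12b_{ij},\qquad M=\{\mu:\mu_{i|j}=\mu_{j|i}\in K_{ij}^\circ\text{ on every edge}\}.$$
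Then $M^\circ=\{w:w_{i|j}+w_{j|i}\in K_{ij}\text{ on every edge}\}$, so the constraints read $Cx-d\in M^\circ$. Since $f$ is closed and has bounded sublevel sets,
$${\rm dist}(Cx_n-d,M^\circ)\to0\quad\Longrightarrow\quad\liminf_n f(x_n)\ge f(x^*).\tag{3}$$

## IV. Operator Splitting of the Lifted Dual Problem

Fix a step size $c>0$. The PDMM operator $T$ of [1], [5] is given by
$$\begin{aligned}x&=\arg\min_{\xi}\Big(f(\xi)+z^TC\xi+\frac c2\|C\xi-d\|^2\Big),\\ y&=z+2c(Cx-d),\\ T(z)&=2\Pi_M(y)-y.\end{aligned}$$
The minimiser exists by Lemma 1 and is unique by uniform monotonicity. With each $z$ we also associate
$$u=Cx-d,\qquad \mu=z+cu,\qquad\lambda=\Pi_M(y),\qquad w=(y-\lambda)/c,$$
$$r=u-w,\qquad s=z+cr,\qquad q=u-u^*,$$
where $u^*=Cx^*-d\in M^\circ$. Then
$$T(z)=z+2cr,\qquad \lambda=\mu+cr=s+cu.\tag{4}$$
Thus $r$ is the scaled fixed-point residual and $s$ is the midpoint of $z$ and $T(z)$. The optimality condition for $x$ and Moreau's decomposition give
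$$-C^T\mu\in\partial f(x),\qquad\lambda\in M,\qquad w\in M^\circ,\qquad\lambda^Tw=0.\tag{5}$$

Primes denote the quantities associated with a second point $z'$. Define
$$\Gamma(z,z')=-(\mu-\mu')^T(u-u'),\qquad B=B(z)=\big(f(x^*)-f(x)-\mu^Tq\big)-\lambda^Tu^*.$$
The function $B$ plays the role of a duality gap, and its definition involves no optimal multiplier.

**Lemma 2.** *The vectors $q,r,s$ are Lipschitz functions of $z$, and $B\ge0$. For all $z,z'$ and $\eta>0$,*
$$\phi(\|x-x'\|)\le\Gamma(z,z')\le-(s-s')^T(r-r'),\tag{6}$$
$$\|x-x^*\|^2\le\eta+L_\eta B,\qquad\|x-x'\|^2\le\eta+L_\eta\Gamma(z,z'),\tag{7}$$
$$f(x)-f(x^*)+B=-(s+cu^*)^Tr,\tag{8}$$
$$B'-B\ge(s-s')^Tr+c\,(q^Tr'-r^Tq').\tag{9}$$

*Proof.* The first inequality in (6) is uniform monotonicity. By (4),
$$-(s-s')^T(r-r')=\Gamma(z,z')+(\lambda-\lambda')^T(w-w'),$$
and the last term is nonnegative by (5). This proves (6).

It follows that $\|T(z)-T(z')\|^2=\|z-z'\|^2+4c(s-s')^T(r-r')\le\|z-z'\|^2$. Also, $\Gamma\ge0$ gives $c\|u-u'\|\le\|z-z'\|$. These two bounds yield the Lipschitz claims.

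Both terms in the definition of $B$ are nonnegative by (5), and the first is of the form appearing in Lemma 1. The quantity $\Gamma$ is a sum of two expressions of that form. This proves (7).

Since $u^*=w+r-q$ and $\lambda^Tw=0$,
$$f(x)-f(x^*)+B=-\mu^Tq-\lambda^T(r-q)=-(\lambda-cq)^Tr,$$
which is (8). Finally, the subgradient inequality at $x'$ and $w^T\lambda'\le0$ give
$$f(x)-f(x^*)\ge-B'-(\lambda')^Tu^*-q^T\mu'\ge-B'-r^T\lambda'+c\,q^Tr'.$$
Substituting (8) and $\lambda'=s'+cq'+cu^*$ yields (9). ∎

With $F=B+c\,r^Tq$, inequality (9) can be rewritten as
$$F'-F\ge(s-s')^Tr-c\,(r-r')^T(q+q').\tag{10}$$

## V. Convergence of a Deterministic Reference Sequence

Let $W$ be a positive definite diagonal matrix, to be chosen in Section VI, and put $H=W^{-1}$.

By (6), the pairs $(s(z),-r(z))$ form the graph of a monotone operator. Since $s-cr=z$ ranges over the whole space, this operator is maximal by Minty's theorem [17, Theorem 21.1]. Its resolvent in the metric $H$ is therefore defined everywhere. Starting from any $z_0$, we can thus choose $z_1,z_2,\dots$ so that
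$$s_n=s_{n-1}+2Wr_n,\qquad n\ge1.\tag{11}$$
Here a subscript $n$ denotes evaluation at $z_n$. The sequence is used only in the analysis.

Applying (6) and (10) to $z=z_n$ and $z'=z_{n-1}$ gives
$$\|r_n\|_W^2+\|r_n-r_{n-1}\|_W^2\le\|r_{n-1}\|_W^2,\tag{12}$$
$$2\|r_n\|_W^2\le F_{n-1}-F_n+c\,(r_n-r_{n-1})^T(q_n+q_{n-1}).\tag{13}$$

**Lemma 3.** *We have $\|r_n\|\lesssim n^{-1/2}$, $B_n\to0$ and $x_n\to x^*$.*

*Proof.* Put $e_n=s_n+cu^*$. By (8) and (11),
$$f(x_n)-f(x^*)+B_n\le\tfrac14\big(\|e_{n-1}\|_H^2-\|e_n\|_H^2\big).$$
Let $\xi_t$ be the mean of $x_1,\dots,x_t$. Summation and convexity give
$$f(\xi_t)-f(x^*)+\frac1t\sum_{n=1}^tB_n+\frac{\|e_t\|_H^2}{4t}\le\frac{\|e_0\|_H^2}{4t}.\tag{14}$$
As $f$ is bounded below, $\|e_t\|\lesssim\sqrt t$. By (11), the mean of $r_1,\dots,r_t$ therefore tends to zero. Its norm bounds ${\rm dist}(C\xi_t-d,M^\circ)$, because the mean of the $w_n$ lies in $M^\circ$. Now (3), (14) and (7) give
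$$\|e_t\|=o(\sqrt t),\qquad\sum_{n\le t}B_n=o(t),\qquad\sum_{n\le t}\|q_n\|^2\lesssim t.\tag{15}$$

By (15) there are indices $k\in[t,2t]$ and $l\in[3t,4t]$ with $B_k,B_l\lesssim1$. Then $|F_k|,|F_l|\lesssim1$ by (7) and (12). Sum (13) over $k<n\le l$ and apply the Cauchy–Schwarz inequality, using (12) and (15). This gives
$$4t\|r_{4t}\|_W^2\lesssim1+\big(t\|r_t\|_W^2\big)^{1/2}.$$
Hence $t\|r_t\|_W^2$ is bounded along the powers of $4$, and by (12) it is bounded for all $t$.

Consequently $e_n^Tr_n\to0$, so $f(x_n)-f(x^*)+B_n\to0$ by (8). Since $r_n\to0$, (3) implies $B_n\to0$. Then (7) gives $x_n\to x^*$. ∎

The bound in Lemma 3 does not make the residuals square summable. The next lemma does, and it also shows that they are close to a sequence of finite variation. This is the only place where (1) is used.

**Lemma 4.** *Assume (1), and set $a_n=r_{j^2}$ for $j^2\le n<(j+1)^2$, $j\ge1$. Then*
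$$\sum_{n\ge1}\|r_n\|^2<\infty,\qquad\sum_{n\ge1}\|a_{n+1}-a_n\|<\infty,\qquad\sum_{n\ge1}\frac{\|r_n-a_n\|}{\sqrt n}<\infty.$$

*Proof.* Define
$$g_j=\|r_{j^2}\|_W,\qquad\delta_j=(g_j^2-g_{j+2}^2)^{1/2},\qquad\rho_j=\max_{j^2\le k,l\le(j+2)^2}\|x_k-x_l\|.$$
By Lemma 3, $g_j\lesssim1/j$ and $\bar\rho=\sup_j\rho_j<\infty$.

*Step 1: primal oscillation.* For $j^2\le k,l\le(j+2)^2$ we have $\|s_k-s_l\|\lesssim1$ and $\|r_k-r_l\|\lesssim1/j$. By (6), $\phi(\rho_j)\le\kappa/j$ for a constant $\kappa$. Thus $\rho_j>t$ implies $j\le\kappa/\phi(t)$, and (1) gives
$$\sum_j\frac{\rho_j^{2/3}}j=\frac23\int_0^{\bar\rho}t^{-1/3}\sum_{j:\rho_j>t}\frac1j\,dt\le\frac23\int_0^{\bar\rho}t^{-1/3}\Big(1+\log^+\frac\kappa{\phi(t)}\Big)dt<\infty.\tag{16}$$
In particular, $\sum_j\rho_j/j$ and $\sum_j\rho_j^2/j$ are finite.

*Step 2: square summability.* Let $k=j^2<l\le(j+2)^2$. By (12) and Cauchy–Schwarz, $\sum_{n=k+1}^l\|r_n-r_{n-1}\|\lesssim\sqrt j\,\delta_j$. Sum (13) over this range. Each vector $q_n+q_{n-1}$ differs from $q_l+q_k$ by $O(\rho_j)$, so
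$$2\sum_{n=k+1}^l\|r_n\|_W^2\le F_k-F_l+c\,(r_l-r_k)^T(q_l+q_k)+O(\rho_j\sqrt j\,\delta_j).\tag{17}$$
Put $G_n=F_n-2c\,r_n^Tq_n$, which tends to zero by Lemma 3. We have
$$F_k-F_l+c\,(r_l-r_k)^T(q_l+q_k)=G_k-G_l-c\,(r_l+r_k)^T(q_l-q_k).$$
For $l=(j+1)^2$, inequality (17) therefore yields
$$(j+1)g_{j+1}^2\le G_{j^2}-G_{(j+1)^2}+O\big(\rho_j/j+\rho_j\sqrt j\,\delta_j\big).$$
Let $\Sigma_J=\sum_{j\le J}jg_j^2$. Summation by parts gives $\sum_{j\le J}j^2\delta_j^2\le4\Sigma_J$. Adding the preceding inequalities, we obtain
$$\Sigma_J\lesssim1+\Big(\sum_j\rho_j^2/j\Big)^{1/2}\Big(\sum_{j\le J}j^2\delta_j^2\Big)^{1/2}\lesssim1+\sqrt{\Sigma_J}.$$
So $\Sigma_J$ is bounded. This proves the first claim and also
$$\sum_jj^2\delta_j^2<\infty.\tag{18}$$

*Step 3: variation.* Take $k=j^2$ and $l=(j+2)^2$. Inequality (10), with $z=z_k$ and $z'=z_l$, gives
$$F_k-F_l+c\,(r_l-r_k)^T(q_l+q_k)\le(s_l-s_k)^Tr_k=2\sum_{n=k+1}^lr_n^TWr_k.$$
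For $k<n\le l$ we also have
$$2r_n^TW(r_n-r_k)=\|r_n-r_k\|_W^2+\|r_n\|_W^2-\|r_k\|_W^2\ge\|r_n-r_k\|_W^2-\delta_j^2.$$
Combining these two estimates with (17) gives
$$\sum_{n=k+1}^l\|r_n-r_k\|^2\lesssim j\delta_j^2+\rho_j\sqrt j\,\delta_j.$$
Set $\theta_j=j^{-1}\sum_{n=k+1}^l\|r_n-r_k\|$. By Cauchy–Schwarz,
$$\theta_j\lesssim\delta_j+(j^2\delta_j^2)^{1/4}\big(\rho_j^{2/3}/j\big)^{3/4}.$$
By (16), (18) and Hölder's inequality, $\sum_j\theta_j<\infty$. This sum bounds the third series in the lemma.

For the second series, average the triangle inequality through $r_n$ over $(j+1)^2<n\le(j+2)^2$. This gives $\|r_{(j+1)^2}-r_{j^2}\|\le\theta_j+\theta_{j+1}$, which is summable. ∎

We now let the reference sequence advance with probability $1/2$ at each time step. Define
$$\pi_k(n)=2^{-k}\binom kn,\qquad\hat s_k=\sum_{n\ge0}\pi_k(n)s_n,\qquad\hat r_k=\sum_{n\ge0}\pi_k(n)r_{n+1}.$$
Pascal's rule $\pi_{k+1}(n)=\frac12(\pi_k(n)+\pi_k(n-1))$ and (11) give
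$$\hat s_{k+1}=\hat s_k+W\hat r_k.\tag{19}$$

**Lemma 5.** *Under (1), $\sum_k\|\hat r_k\|^2<\infty$ and $\sum_k\|\hat r_{k+1}-\hat r_k\|<\infty$.*

*Proof.* For every $n$ we have $\sum_k\pi_k(n)=2$. The first claim therefore follows from Jensen's inequality and Lemma 4. For the second, write
$$\hat r_{k+1}-\hat r_k=\frac12\sum_n\pi_k(n)(a_{n+2}-a_{n+1})+\sum_n\big(\pi_{k+1}(n)-\pi_k(n)\big)(r_{n+1}-a_{n+1}).$$
For fixed $n$, the sequence $k\mapsto\pi_k(n)$ is unimodal, with maximum $4^{-n}\binom{2n}n\le(n+1)^{-1/2}$. Its total variation is thus at most $2(n+1)^{-1/2}$. Hence
$$\sum_k\|\hat r_{k+1}-\hat r_k\|\le\sum_{n\ge1}\|a_{n+1}-a_n\|+2\sum_{n\ge1}\frac{\|r_n-a_n\|}{\sqrt n},$$
which is finite by Lemma 4. ∎

## VI. Stochastic Coordinate Descent

We use the update model of [1]. Let $U^{(0)},U^{(1)},\dots$ be i.i.d. block-diagonal matrices in which each block $i|j$ is either the identity or zero. The blocks may depend on one another in any way, but each must be the identity with positive probability. From a deterministic point $Z^{(0)}=z^{(0)}$, stochastic PDMM computes
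$$Z^{(k+1)}=Z^{(k)}+U^{(k)}\big(T(Z^{(k)})-Z^{(k)}\big),\qquad X^{(k)}=x(Z^{(k)}).\tag{20}$$
Each iterate takes finitely many values, so all expectations below exist.

Let $Q_k,R_k,S_k$ be the values of $q,r,s$ at $Z^{(k)}$, and let $\mathbb E_k$ denote expectation given $U^{(0)},\dots,U^{(k-1)}$. From now on we take
$$W=2c\,\mathbb E\,U^{(0)}.$$
Then $Z^{(k+1)}=Z^{(k)}+2cU^{(k)}R_k$ and $\mathbb E_kZ^{(k+1)}=Z^{(k)}+WR_k$. If the vectors $a,v$ are determined by $U^{(0)},\dots,U^{(k-1)}$, expanding the square gives the usual weighted-norm identity (cf. [6], [7])
$$\mathbb E_k\|a+2cU^{(k)}v\|_H^2=\|a\|_H^2+2(a+cv)^Tv.\tag{21}$$

### A. Almost sure convergence

**Proposition 1.** *Let problem (2) be feasible, and let $\partial f$ be uniformly monotone with a modulus satisfying (1). For every $c>0$ and every $z^{(0)}$, the iterates (20) satisfy*
$$X^{(k)}\to x^*\quad\text{almost surely and in mean square.}$$
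*Moreover, there is a deterministic sequence $\bar x_k\to x^*$ such that*
$$\sum_k\mathbb E\,\phi(\|X^{(k)}-\bar x_k\|)<\infty,$$
*and $\sup_k\mathbb E\|Z^{(k)}-\mathbb EZ^{(k)}\|^2<\infty$.*

*Proof.* Fix $k,n\ge0$, and abbreviate $s=s_{n+1}$ and $r=r_{n+1}$, so that $s_n=s-2Wr$. By (21) and (6),
$$\begin{aligned}\mathbb E_k\|Z^{(k+1)}-s\|_H^2&=\|Z^{(k)}-s\|_H^2+2(S_k-s)^TR_k\\&\le\|Z^{(k)}-s\|_H^2+2(Z^{(k)}+cR_k-s)^Tr-2\Gamma(Z^{(k)},z_{n+1}).\end{aligned}$$
For every vector $\zeta$,
$$\|\zeta-s_n\|_H^2=\|\zeta-s\|_H^2+4(\zeta-s)^Tr+4\|r\|_W^2.$$
Use this identity for $\zeta=Z^{(k+1)}$ and for $\zeta=Z^{(k)}$. After discarding a term $-2\|r\|_W^2$, we obtain
$$\begin{aligned}&\tfrac12\mathbb E_k\big(\|Z^{(k+1)}-s_n\|_H^2+\|Z^{(k+1)}-s_{n+1}\|_H^2\big)\\&\qquad\le\|Z^{(k)}-s_n\|_H^2+2R_k^T(cI+W)r_{n+1}-2\Gamma(Z^{(k)},z_{n+1}).\end{aligned}\tag{22}$$

Define the deterministic quantities
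$$D_k=\sum_n\pi_k(n)\,\mathbb E\|Z^{(k)}-s_n\|_H^2,\qquad\gamma_k=\sum_n\pi_k(n)\,\mathbb E\,\Gamma(Z^{(k)},z_{n+1}),\qquad h_k=(cI+W)\hat r_k.$$
Multiply (22) by $\pi_k(n)$, sum over $n$ and take expectations. Pascal's rule gives
$$D_{k+1}+2\gamma_k\le D_k+2h_k^T\mathbb ER_k.\tag{23}$$

We sum the last term by parts. Put $v_k=\mathbb EZ^{(k)}-\hat s_k$. Jensen's inequality gives $\|v_k\|_H^2\le D_k$, and (19) gives $\mathbb ER_k=\hat r_k+H(v_{k+1}-v_k)$. Therefore
$$\sum_{k<t}h_k^T\mathbb ER_k=\sum_{k<t}h_k^T\hat r_k+h_{t-1}^THv_t-h_0^THv_0-\sum_{k=1}^{t-1}(h_k-h_{k-1})^THv_k.$$
By Lemma 5, the first sum on the right is bounded, and $(h_k)$ is bounded and has finite total variation. Summing (23) thus yields
$$D_t+2\sum_{k<t}\gamma_k\lesssim1+\max_{k\le t}\sqrt{D_k}.$$
It follows that
$$\sup_kD_k<\infty,\qquad\sum_k\gamma_k<\infty.\tag{24}$$
Since $\mathbb E\|Z^{(k)}-\mathbb EZ^{(k)}\|_H^2\le D_k$, the variance bound is proved.

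Let $n(k)$ minimise $\mathbb E\,\Gamma(Z^{(k)},z_{n+1})$ over $k/2\le n\le k$, and set $\bar x_k=x_{n(k)+1}$. By Lemma 3, $\bar x_k\to x^*$. The weights $\pi_k$ give mass at least $1/2$ to this range of $n$, so
$$\sum_k\mathbb E\,\Gamma(Z^{(k)},z_{n(k)+1})\le2\sum_k\gamma_k<\infty.$$
By (6), the series $\sum_k\phi(\|X^{(k)}-\bar x_k\|)$ has finite expectation and is therefore almost surely finite. Hence $X^{(k)}-\bar x_k\to0$ almost surely.

Finally, (7) gives $\limsup_k\mathbb E\|X^{(k)}-\bar x_k\|^2\le\eta$ for every $\eta>0$. This proves convergence in mean square. ∎

**Remark 1.** If ${\rm fix}(T)=\emptyset$, then $\|s_n\|\to\infty$, because $r_n\to0$ and a cluster point of $(z_n)$ would be a fixed point. Since $\min_{k/2\le n\le k}\|\mathbb EZ^{(k)}-s_n\|_H^2\le2D_k$, (24) gives $\|\mathbb EZ^{(k)}\|\to\infty$. The auxiliary variables thus escape with bounded variance while the primal variables converge.

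### B. Asynchronous updates and transmission losses

Call an update scheme *one-sided* if, for each edge, there is positive probability that exactly one of the blocks $i|j$ and $j|i$ is updated. Activating one random node at a time is one-sided. So is any scheme in which directed transmissions are lost independently with probabilities in $(0,1)$. For such schemes, mean square convergence needs no condition on $\phi$.

Put
$$\beta_k=\mathbb EB(Z^{(k)}),\qquad\Lambda_t=1+\max_{k\le t}\beta_k.$$

**Lemma 6.** *For linear constraints and a one-sided scheme, $\mathbb E\|Q_k\|^2+\mathbb E\|R_k\|^2\lesssim\Lambda_t$ for all $k\le t$.*

*Proof.* The bound on $Q_k$, and hence on $u(Z^{(k)})$, follows from (7).

Consider one scalar constraint, and let $(\zeta_1,\zeta_2)$ be the two corresponding entries of $z$. The corresponding factor $M_0$ of $M$ is $\{\zeta_1=\zeta_2\}$ for an equality and $\{\zeta_1=\zeta_2\ge0\}$ for an inequality.

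Suppose first that $y$ is replaced by $z$ in the update. Updating entry 1 then replaces $\zeta_1$ by $\zeta_2$ for an equality, and by $\max(\zeta_2,-\zeta_1)$ for an inequality. Entry 2 behaves symmetrically. These simplified updates fix $M_0$ pointwise and are nonexpansive in the maximum norm. The true update differs from the simplified one by at most $2c\|u\|$ in that norm.

Label the entries so that, with positive probability, entry 1 alone is updated. With some probability $p>0$, three consecutive iterations update entry 1 alone, then a set containing entry 2, and then entry 1 alone. We claim that these three simplified updates send every pair into $M_0$.

For an equality this is immediate. For an inequality, the first update produces a pair with $\zeta_1\ge\zeta_2$. The second produces $\zeta_2'\ge|\zeta_2|$ and $\zeta_1'\ge\zeta_2$, so $\zeta_2'\ge0$ and $\zeta_1'+\zeta_2'\ge0$. The third therefore sets the first entry equal to $\zeta_2'$, which proves the claim.

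Let $\Delta_k$ be the maximum-norm distance of the true pair from $M_0$ at time $k$. The three-step pattern is independent of $Z^{(k)}$, so for $k+3\le t$,
$$\|\Delta_{k+3}\|_{L^2}\le\sqrt{1-p}\,\|\Delta_k\|_{L^2}+O(\sqrt{\Lambda_t}).$$
Iterating and summing over the constraints gives $\mathbb E\,{\rm dist}(Z^{(k)},M)^2\lesssim\Lambda_t$. The bound on $R_k$ follows from $r=u-w$ and $c\|w\|={\rm dist}(y,M)\le{\rm dist}(z,M)+2c\|u\|$. ∎

**Proposition 2.** *Let problem (2) be feasible with linear constraints, let $\partial f$ be uniformly monotone with an arbitrary modulus, and let the update scheme be one-sided. For every $c>0$ and every $z^{(0)}$, we have $\mathbb E\|X^{(k)}-x^*\|^2\to0$.*

*Proof.* We adapt the suffix-average argument of Shamir and Zhang [18]. For $1\le j\le t$, let
$$\sigma_j(t)=\frac1j\sum_{l=t-j}^{t-1}\beta_l.$$

*Step 1: the full average.* Put $\xi_t=t^{-1}\sum_{k<t}\mathbb EX^{(k)}$. By (8), (21) and convexity,
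$$f(\xi_t)-f(x^*)+\sigma_t(t)+\frac{\mathbb E\|Z^{(t)}+cu^*\|_H^2}{2t}\le\frac{\|z^{(0)}+cu^*\|_H^2}{2t}.$$
Thus $\mathbb E\|Z^{(t)}\|^2\lesssim t$, and $t^{-1}\sum_{k<t}\mathbb ER_k=H(\mathbb EZ^{(t)}-z^{(0)})/t\to0$. As in Lemma 3, (3) applies to $\xi_t$ and gives $\sigma_t(t)\to0$.

*Step 2: short averages.* Let $k<l\le t$ and $\zeta=S_k+cQ_k$. Apply (9) with $z'=Z^{(k)}$ and $z=Z^{(i)}$, sum over $k\le i<l$, and use (21). This gives
$$\sum_{i=k}^{l-1}(\beta_i-\beta_k)+\tfrac12\mathbb E\|Z^{(l)}-\zeta\|_H^2\le\tfrac{c^2}2\mathbb E\|R_k+Q_k\|_H^2-c\sum_{i=k}^{l-1}\mathbb E\,R_k^TQ_i.\tag{25}$$
With Lemma 6, it follows that $\mathbb E\|Z^{(l)}-Z^{(k)}\|^2\lesssim(l-k)\Lambda_t$. The vector $Z^{(l)}-Z^{(k)}-W\sum_{i=k}^{l-1}R_i$ is a sum of martingale differences, each with second moment $O(\Lambda_t)$. Hence
$$\Big\|\sum_{i=k}^{l-1}R_i\Big\|_{L^2}\lesssim\sqrt{(l-k)\Lambda_t}.\tag{26}$$

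With $\omega_j=1/(j(j-1))$ for $j\ge2$, we have
$$\sigma_{j-1}(t)-\sigma_j(t)=\omega_j\sum_{i=t-j}^{t-1}(\beta_i-\beta_{t-j}).$$
Bound the right-hand side by (25) and sum over $J<j\le t$, where $1\le J\le t$. Writing $j_i=\max(i,J+1)$, we obtain
$$\sigma_J(t)-\sigma_t(t)\le O(\Lambda_t/J)-c\sum_{i=1}^t\mathbb E\Big[Q_{t-i}^T\sum_{j=j_i}^t\omega_jR_{t-j}\Big].$$
By summation by parts and (26), the inner sum has $L^2$ norm at most a constant times
$$\sum_{j\ge j_i}(\omega_j-\omega_{j+1})\sqrt{j\Lambda_t}\lesssim j_i^{-3/2}\sqrt{\Lambda_t}.$$
Since $\sum_ij_i^{-3/2}\lesssim J^{-1/2}$, Lemma 6 yields
$$\sigma_J(t)\le\sigma_t(t)+O(\Lambda_t/\sqrt J).\tag{27}$$

*Step 3: consecutive iterates.* Start a second copy of (20) at time 1 from $\tilde Z^{(1)}=z^{(0)}$, using the same matrices $U^{(k)}$, $k\ge1$. Then $\tilde Z^{(k)}$ has the law of $Z^{(k-1)}$. By (21) and (6),
$$\mathbb E\|Z^{(k+1)}-\tilde Z^{(k+1)}\|_H^2\le\mathbb E\|Z^{(k)}-\tilde Z^{(k)}\|_H^2-2\,\mathbb E\,\Gamma(Z^{(k)},\tilde Z^{(k)}).$$
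Thus $\|Z^{(k)}-\tilde Z^{(k)}\|_{L^2}$ is bounded and $\mathbb E\,\Gamma(Z^{(k)},\tilde Z^{(k)})\to0$. By (7) and the triangle inequality, the errors $\varepsilon_k=\|X^{(k)}-x^*\|_{L^2}$ satisfy
$$\varepsilon_k-\varepsilon_{k-1}\to0.\tag{28}$$
Moreover, (9) and the Lipschitz properties in Lemma 2 give
$$B-B'\le-(s-s')^Tr+c(q'-q)^Tr+c(r-r')^Tq\lesssim\|z-z'\|(\|r\|+\|q\|).$$
Taking $z=Z^{(k)}$ and $z'=\tilde Z^{(k)}$ and using Lemma 6, we get
$$\beta_k-\beta_{k-1}\lesssim\sqrt{\Lambda_k}.\tag{29}$$

*Step 4: conclusion.* By Step 1, (27) and (29), there is a constant $\kappa$, independent of $J$ and $t$, such that
$$\beta_t\le\kappa\big(1+\Lambda_t/\sqrt J+J\sqrt{\Lambda_t}\big)\qquad\text{for }t\ge J.$$
Fix $J\ge4\kappa^2$. Since $\Lambda_t$ is nondecreasing,
$$\Lambda_t\le\Lambda_J+\kappa+\tfrac12\Lambda_t+\kappa J\sqrt{\Lambda_t}.$$
Hence $\Lambda_t$ is bounded, and by (7) so is $\varepsilon_t$.

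Now let $J\ge1$ and $\eta>0$ be arbitrary. By (28), (7), (27) and Step 1,
$$\limsup_t\varepsilon_t^2=\limsup_t\frac1J\sum_{l=t-J}^{t-1}\varepsilon_l^2\le\eta+L_\eta\,O(J^{-1/2}).$$
Let $J\to\infty$ and then $\eta\to0$. ∎

## VII. Examples

### A. Problems without multipliers

At a fixed point of $T$ we have $r=0$. Then (4) and (5) are the Karush–Kuhn–Tucker conditions of (2). The following two-node problems are feasible and strongly convex, but these conditions have no solution.

* Let $f_i(x)=\frac12\|x-(0,1)^T\|^2$ on the closed unit disc centred at $((-1)^i,0)^T$, and $+\infty$ elsewhere, with the constraint $x_1=x_2$. The solution is the origin. Every subgradient of either cost at the origin has second coordinate $-1$, so no two of them sum to zero.
* Let $f_i(x)=x\log x$ on $[0,1]$, and $+\infty$ elsewhere, with the constraint $x_1+x_2\le0$. The solution is $x^*=0$, where $\partial f$ is empty.

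In both cases ${\rm fix}(T)=\emptyset$, so the results of [1] do not apply. Proposition 1 gives almost sure convergence.

### B. Feasibility cannot be dropped

Connect node 0 to nodes 1 and 2, with scalar variables, constraints $x_0-x_1=0$ and $x_0-x_2=0$, and $c=1$. Let $f_0(x)=x^2/2$, and let $f_1$ and $f_2$ be the indicator functions of $\{1\}$ and $\{-1\}$. The cost is strongly convex and the problem is infeasible. At each iteration, activate one uniformly chosen node $i$, which updates $z_{j|i}$ for its neighbours $j$.

Here $x_0=-(z_{0|1}+z_{0|2})/3$. Activating node 0 and then node 1 replaces $x_0$ by $(x_0+2)/3$. Activating node 0 and then node 2 replaces it by $(x_0-2)/3$. Each sequence has probability $1/9$ whatever the past, and the two outcomes differ by $4/3$. Hence
$$\Pr\big\{|X_0^{(k+2)}-X_0^{(k)}|\ge2/3\big\}\ge1/9\qquad\text{for all }k,$$
so the primal iterates do not converge, even in probability.

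## VIII. Conclusions

Primal convergence of stochastic PDMM does not require Lagrange multipliers. For a feasible problem with a uniformly convex cost satisfying (1), the unaveraged iterates converge almost surely and in mean square, for every step size and every admissible update scheme. For linear constraints and one-sided schemes, mean square convergence holds for every uniformly convex cost. Almost sure convergence without multipliers remains open for moduli so flat that (1) fails.
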